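\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}[1]{[\![#1]\!]}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Uncomputable $H_\infty$ Error Bounds and Undecidable Stability for Coupled PDEs in One Space Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust control of a Partial Differential Equation (PDE) through a rational model requires a bound on the $H_\infty$ error of the model. For a Partial Integral Equation (PIE) with a Lyapunov certificate, Krylov reduction gives explicit bounds on every bounded frequency band. We show that, under the same hypotheses, no reduction method admits a general computable bound on the whole axis, even when the error does tend to zero. Our systems consist of finitely many constant-coefficient PDEs of different, and very high, orders on $[0,\pi]$. They have coefficients in $\Q(\iu)$, are coupled at one endpoint, and have a distributed input and a boundary output. First, we encode Diophantine equations as conditions on a single frequency. Next, we build a dissipative system which resonates when these conditions hold. Then, using the recent theorem on single-fold Diophantine representations, we obtain one exponentially stable system whose best approximation error of order $r$ tends to zero, but more slowly than every computable sequence which decreases to zero. Finally, using only the classical solution of Hilbert's tenth problem, we show that exponential stability and approximability by rational functions are both undecidable for this class. In particular, no checkable family of Lyapunov certificates is complete for it.
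\end{abstract}

\section{Introduction}

Most tools of robust control accept only rational transfer functions, whereas the transfer function of a Partial Differential Equation (PDE) is typically irrational~\cite{CM}. The usual remedy is to design for a rational model and to treat the difference as a norm-bounded uncertainty. This is rigorous only if the difference is bounded at \emph{all} frequencies. One would also like to know in advance which order suffices for a given accuracy.

Such bounds are known under additional assumptions. For nuclear Hankel operators, the error of balanced truncation is bounded in terms of the Hankel singular values~\cite{GCP,GO}. For bounded input and output operators, suitable Galerkin schemes converge in $H_\infty$~\cite{Morris}. Recently, Talitckii and Peet~\cite{TP} proposed a method which needs neither assumption. They represent the PDE as a Partial Integral Equation (PIE)~\cite{Peet},
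\begin{equation}\label{eq:PIE}
\partial_t(\mcl T\mbf x)(t)=\mcl A\mbf x(t)+\mcl Bu(t),\qquad y(t)=\mcl C\mbf x(t)+\mcl Du(t),
\end{equation}
where $\mcl T,\mcl A,\mcl B,\mcl C,\mcl D$ are Partial Integral (PI) operators. They assume that, for some coercive PI operator $\mcl P$, some $\omega>0$ and some $\sigma>-\omega$,
\begin{equation}\label{eq:LPI}
\mcl T^*\mcl P\mcl A+\mcl A^*\mcl P\mcl T\le-2\omega\mcl T^*\mcl P\mcl T\quad\text{and}\quad \mcl A-\sigma\mcl T\text{ is boundedly invertible.}
\end{equation}
Krylov projection then gives stable models whose error decays at an explicit geometric rate on each bounded frequency band~\cite[Cor.~7 and~8]{TP}.

It is natural to ask whether the restriction to bounded bands can be removed. Some transfer functions, such as $e^{-s}$, cannot be approximated at all. The question is therefore whether the data of the PDE, together with the certificate~\eqref{eq:LPI}, yield a computable $H_\infty$ bound \emph{whenever approximation is possible}. We show that they do not, for any method of approximation.

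Our systems consist of finitely many constant-coefficient equations on $[0,\pi]$, coupled at $\theta=0$, with a polynomial input profile and a boundary derivative as output. All coefficients lie in $\Q(\iu)$. The equations have different and very high orders. Each system is a PIE with polynomial kernels and satisfies~\eqref{eq:LPI} with $\mcl P=I$, $\omega=1$, $\sigma=0$. We prove two results.
\begin{itemize}
\item There is a \emph{single} such system whose best $H_\infty$ approximation error $\rho_r$ of order $r$ tends to zero, while $\rho_r/\eta_r\to\infty$ for every computable rational sequence $\eta_r$ decreasing to zero (Thm.~\ref{thm:slow}). The proof uses the single-fold representation theorem of the recent preprint~\cite{SF}.
\item There is a computable family of such systems, with fixed orders, in which it is undecidable whether the transfer function can be approximated in $H_\infty$. After the uniform damping term is removed, it is undecidable whether the system is exponentially stable (Thm.~\ref{thm:undec} and Cor.~\ref{cor:alg}). The only input from logic here is the classical solution of Hilbert's tenth problem~\cite{Mat}.
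\end{itemize}

Let us compare this with earlier negative results. Noncomputable behavior of a linear PDE can be produced by building a Turing machine into an infinite series of initial data~\cite{PR}. Similarly, positivity of exponential-trigonometric polynomials is undecidable over a specially constructed field of coefficients~\cite{CHN}. Our data, in contrast, are a finite list of rational numbers. Richardson~\cite{Rich} and Laczkovich~\cite{Lac} encoded Diophantine equations in elementary functions of one variable, and Adamczewski and Konieczny~\cite{AK} proved undecidability for generalized polynomials. We borrow the idea of storing many integers in one variable. However, these works use nested sines or nested integer parts, and our systems supply no such operation. It is also known that decay rates on networks can depend on arithmetic properties of the lengths~\cite{DZ}. To our knowledge, neither of the two results above was known for linear PDEs in one space dimension.

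The construction has two parts. The first is arithmetic. If the powers of a large number $x$ are all close to integers, then $\log(x/m)$, where $m$ is the nearest integer, has an expansion in $1/x$ with integer coefficients. Asking selected powers to be \emph{even closer} to integers imposes quadratic equations, and these suffice to express any Diophantine problem. The second part is analytic. A dispersive equation of order $N/j$ detects, at frequency $x^N$, whether $x^j/j$ is close to an integer. We attach one such equation for each $j$ to a common carrier equation. The carrier is then strongly damped at high frequencies, except at those which encode a solution. We use standard power-conserving boundary connections~\cite{JZ} and, as in~\cite{WRK}, diffusion equations to damp dispersive ones.

In Sec.~\ref{sec:class}, we define the systems and their PIE representation. Sec.~\ref{sec:arith} contains the arithmetic encoding, and Sec.~\ref{sec:pde} realizes it by a PDE. We prove the result on error bounds in Sec.~\ref{sec:bounds} and the result on stability in Sec.~\ref{sec:stab}. Two examples in Sec.~\ref{sec:examples} illustrate which features of the construction matter.

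\subsection*{Notation}
We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$ and $\iu=\sqrt{-1}$. The distance from $x\in\R$ to $\Z$ is $\dist{x}$. The coefficient of $\tau^i$ in a power series $h$ is $[\tau^i]h$. For $v\in L_2(0,\pi)$, we put $v[k]:=\ip{\varphi_k}{v}$, where $\varphi_k(\theta)=\sqrt{2/\pi}\sin k\theta$. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b=O(a)$. Implied constants, and the meaning of ``large'', may depend on the system, but not on the frequency, the mode number or the Diophantine solution under consideration.

\section{Transfer Functions of Boundary-Coupled PDEs}\label{sec:class}

This section defines the class of systems in two steps. We first describe a scalar equation with one boundary port. We then connect several such equations and verify~\eqref{eq:LPI}.

\subsection{A Scalar Equation with a Boundary Port}

Let $\Lambda:=-\partial_\theta^2$. An \emph{element} is a pair $(P,\gamma)$, where $P(\zeta)=\sum_{i=0}^np_i\zeta^i$ has degree $n$, $\re P(k^2)\ge0$ for all $k\in\N$, and $\gamma\in\N_0$ satisfies $2\gamma+2\le n$. Put $P^{[l]}(\zeta):=\sum_{i>l}p_i\zeta^{i-l-1}$ for $0\le l<n$. The element represents the PDE $\partial_tv=-P(\Lambda)v$ for $v\in H^{2n}(0,\pi)$, with the $2n-1$ boundary conditions
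\begin{equation}\label{eq:BC}
(P^{[l]}(\Lambda)v)(\pi)=0\quad(0\le l<n),\qquad (P^{[l]}(\Lambda)v)(0)=0\quad(0\le l<n,\ l\ne\gamma).
\end{equation}
We define its \emph{flow}, \emph{effort} and \emph{impedance} by
\[
F:=(P^{[\gamma]}(\Lambda)v)(0),\qquad E:=(\partial_\theta\Lambda^\gamma v)(0),\qquad Z(s):=\sum_{k\ge1}\frac{g(k)^2}{s+P(k^2)},
\]
where $g(k):=\sqrt{2/\pi}\,k^{2\gamma+1}$. For $\re s>0$, the series converges absolutely and $\re Z(s)>0$.

\begin{lem}\label{lem:element}
If $v\in H^{2n}(0,\pi)$ satisfies~\eqref{eq:BC}, then
\begin{equation}\label{eq:modal}
(P(\Lambda)v)[k]=P(k^2)v[k]-g(k)F,\qquad E=\sum\nolimits_kg(k)v[k],
\end{equation}
and the series converges absolutely. Given $\re s>0$, $f\in L_2$ and $F\in\C$, there is exactly one such $v$ with flow $F$ and $(s+P(\Lambda))v=f$. It satisfies
\begin{equation}\label{eq:solve}
v[k]=\frac{f[k]+g(k)F}{s+P(k^2)},\qquad E=Z(s)F+\sum_k\frac{g(k)f[k]}{s+P(k^2)}.
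\end{equation}
\end{lem}
\begin{proof}
For $w\in H^2$ with $w(\pi)=0$, integration by parts gives $(\Lambda w)[k]=k^2w[k]-\sqrt{2/\pi}\,k\,w(0)$. Applying this repeatedly, with $P=p_0+\zeta P^{[0]}$ and $P^{[l]}=p_{l+1}+\zeta P^{[l+1]}$, gives the first identity.

Next, $P^{[l]}$ has degree $n-1-l$, so~\eqref{eq:BC} is a triangular system for the boundary values of $\Lambda^iv$, $i<n$. These values all vanish at $\pi$. At $0$ they are fixed multiples of $F$, and they vanish for $i\le n-2-\gamma$, hence for $i\le\gamma$. Thus $\Lambda^\gamma v\in H^2\cap H^1_0$ has sine coefficients $k^{2\gamma}v[k]$. Differentiating its sine series at $0$ gives the second identity.

Finally, choose a polynomial which satisfies~\eqref{eq:BC} and has flow $F$. Subtracting it reduces the existence problem to $F=0$. In that case the domain is $\{v:\sum k^{4n}|v[k]|^2<\infty\}$, and $s+P(\Lambda)$ is diagonal and invertible. Uniqueness and~\eqref{eq:solve} follow from~\eqref{eq:modal}.
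\end{proof}

\subsection{Interconnection and PIE Representation}

A \emph{network} consists of the following $2J+1$ elements.
\begin{itemize}
\item A \emph{carrier} with state $v_0$, $P_0(k^2)=-\iu\lambda_0(k)$, $\lambda_0(k)=k^{2n_0}$ and $\gamma_0=0$.
\item For $1\le j\le J$, a \emph{resonator} with state $v_j$ and $P_j(k^2)=1-\iu\lambda_j(k)$, where $\lambda_j\in\Q[k]$ is even and has degree $2n_j$.
\item For $1\le j\le J$, a \emph{damper} with state $\tilde v_j$ and $\tilde P_j(\zeta)=\zeta^{\tilde n_j}$.
\end{itemize}
Quantities which belong to dampers carry a tilde. The ports are connected by
\begin{equation}\label{eq:connect}
\tilde F_j=F_j,\qquad E_j+\tilde E_j=E_0\quad(1\le j\le J),\qquad F_0+F_1+\dots+F_J=0.
\end{equation}
Let $A_0$ act on $L_2(0,\pi)^{2J+1}$ as $-P(\Lambda)$ in each component, with domain given by~\eqref{eq:BC} and~\eqref{eq:connect}. The input-output system is
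\begin{equation}\label{eq:system}
\dot{\mbf v}=A\mbf v+Bu,\quad y=C\mbf v,\qquad A:=A_0-I,\quad C\mbf v:=E_0=\partial_\theta v_0(0),
\end{equation}
where $B$ equals the function $\theta$ in the carrier component and zero elsewhere. Its transfer function is $\hat G(s)=C(sI-A)^{-1}B$. Our object of study is
\[
\rho_r(\hat G):=\inf\big\{\|\hat G-\hat H\|_{H_\infty}\;\big|\;\hat H\text{ is proper, stable and rational of degree at most }r\big\}.
\]
This is a lower bound on the error of every method which produces a stable model of order $r$.

\begin{lem}\label{lem:network}
Every network has the following properties.
\begin{enumerate}
\item[(a)] $A_0$ generates a contraction semigroup, has compact resolvent, and has no spectrum on $\iu\R$.
\item[(b)] System~\eqref{eq:system} has a PIE representation~\eqref{eq:PIE} with piecewise polynomial kernels, which satisfies~\eqref{eq:LPI} with $\mcl P=I$, $\omega=1$, $\sigma=0$.
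\item[(c)] If $\hat G$ is bounded on $\iu\R$, then $\hat G\in H_\infty$. If $\hat G(\iu\nu)\to0$ as $|\nu|\to\infty$, then $\rho_r(\hat G)\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
By~\eqref{eq:connect}, the sum of $\bar EF$ over all elements is zero. Hence~\eqref{eq:modal} gives
\begin{equation}\label{eq:energy}
\re\ip{\mbf v}{A_0\mbf v}=-\sum_{j=1}^J\Big(\|v_j\|^2+\sum_kk^{2\tilde n_j}|\tilde v_j[k]|^2\Big)\le0.
\end{equation}
For $\re s>0$, Lem.~\ref{lem:element} reduces $(sI-A_0)\mbf v=\mbf f$ to a linear system for $F_1,\dots,F_J$ with matrix $\operatorname{diag}(Z_j+\tilde Z_j)+Z_0\mbf 1\mbf 1^T$. The Hermitian part of this matrix is positive definite, so $sI-A_0$ is onto. The domain is dense, and the Lumer--Phillips theorem gives a contraction semigroup.

Next, let $\mbf x$ be the vector of highest derivatives $\partial_\theta^{2n}v$ of the components. By Taylor's formula, each component is a Volterra integral of its highest derivative plus a polynomial of degree less than $2n$. There are as many boundary conditions as coefficients of these polynomials. Thus $\mbf v=\mcl T\mbf x$ for a PI operator $\mcl T$ with piecewise polynomial kernel, provided that $\mbf x=0$ implies $\mbf v=0$.

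Suppose that $\mbf x=0$. For a damper,~\eqref{eq:modal} gives $\tilde E_j=\tilde Z_j(0)F_j$ with $\tilde Z_j(0)>0$. For the other elements, $p_1,\dots,p_n$ are imaginary, so the boundary values of $\Lambda^iv$ are imaginary multiples of $F$. These values determine the polynomial $v$ through real linear equations, so $\re\bar EF=0$. Summing over the elements gives $F_j=0$ for $j\ge1$, and then $F_0=0$ and $\mbf v=0$. Now (b) follows from~\eqref{eq:energy}, with $\mcl A=A\mcl T$, $\mcl B=B$, $\mcl C=C\mcl T$ and $\mcl D=0$.

Since $A^{-1}=\mcl T\mcl A^{-1}$ is compact, the spectrum of $A_0$ consists of eigenvalues. If $A_0\mbf v=\iu\nu\mbf v$ with $\nu$ real, then~\eqref{eq:energy} gives $v_j=\tilde v_j=0$ for $j\ge1$. Hence $F_0=E_0=0$. By~\eqref{eq:modal}, $v_0$ is a multiple of one $\varphi_k$, and $E_0=0$ forces $v_0=0$. This proves (a).

Finally, $\hat G(s)=\mcl C\mcl A^{-1}A(sI-A)^{-1}B$ is analytic and $O(1+|s|)$ on $\re s\ge0$. The first claim in (c) follows from the Phragm\'en--Lindel\"of principle. If $\hat G(\iu\nu)\to0$, then $\hat G$ belongs to the disc algebra as a function of $(s-1)/(s+1)$. It is therefore a uniform limit of polynomials in that variable.
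\end{proof}

\section{Diophantine Equations as Conditions on a Single Number}\label{sec:arith}

In this section, we replace a system of quadratic Diophantine equations by the requirement that certain functions of one real variable be close to integers. Subsec.~\ref{sub:powers} computes the fractional parts of powers, and Subsec.~\ref{sub:encode} gives the encoding.

\subsection{Fractional Parts of Powers}

The following lemma is a quantitative form of Lagrange inversion~\cite{Gessel}.

\begin{lem}\label{lem:lagrange}
Let $H\ge1$ and $h(\tau)=\exp(-\sum_{i=2}^{J+1}c_i\tau^i)$, where $c_i\in[-H,H]$. Then $|[\tau^i]h^l|\le2^{|l|}(4H)^i$ for all $l\in\Z$. Suppose that $x\ge32H$, that $m:=xh(1/x)$ is an integer multiple of $J!$, that $2\le j\le J$, and that $c_i\in\Z$ for $i<j$. Then
\begin{equation}\label{eq:lagrange}
\frac{x^j}{j}\equiv c_j-\sum_{l\ge1}\frac{[\tau^{j+l}]h^l}{l\,m^l}\pmod 1.
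\end{equation}
For $l_0\in\{1,2,3\}$, the terms with $l\ge l_0$ have absolute sum $O(H^{j+l_0}x^{-l_0})$, with a constant depending only on $J$.
\end{lem}
\begin{proof}
On $|\tau|\le1/(4H)$ we have $|\log h|\le1/12$. This gives the coefficient bound, the inequality $m>16H$, and hence the bound on the tails.

By Rouch\'e's theorem, for $|\upsilon|<1/(8H)$ the equation $\tau=\upsilon h(\tau)$ has exactly one root with $|\tau|<1/(4H)$. This root is analytic in $\upsilon$, vanishes only at $\upsilon=0$, and equals $1/x$ at $\upsilon=1/m$. The coefficient of $\upsilon^l$ in the Laurent series of $\tau^{-j}/j$ is the residue of $j^{-1}\tau^{-j}\upsilon^{-l-1}d\upsilon$. For $l\ne0$, integration by parts shows that it equals $-l^{-1}[\tau^{j+l}]h^l$. For $l=0$, the identity $d\upsilon/\upsilon=d\tau/\tau-d\log h$ shows that it equals $c_j$.

The terms with negative index are $l^{-1}m^l[\tau^{j-l}]h^{-l}$, $1\le l\le j$. They involve only the integers $c_i$, $i<j$, so $(j-l)!\,[\tau^{j-l}]h^{-l}\in\Z$. Since $l\,(j-l)!$ divides $m$, these terms are integers.
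\end{proof}

\subsection{Encoding of Quadratic Equations}\label{sub:encode}

Fix $d\ge2$ and integer quadratic forms $Q_\ell(z)=\sum_{0\le\alpha\le\beta\le d}Q_{\ell\alpha\beta}z_\alpha z_\beta$, $1\le\ell\le R$. For $k\in\N$, a \emph{$k$-solution} is a common zero $z\in\Z^{d+1}$ of these forms with $z_0=1$ and $z_1=k^2$. The unknown $z_1$ will determine the location of a resonance, and $z_2$ will determine its height.

The following constants depend only on $d$ and $R$:
\begin{gather*}
u_0=0,\qquad u_\alpha=4^\alpha\ \ (1\le\alpha\le d),\qquad U=4^d,\qquad w_\ell=4U\ell,\\
L=4UR+2,\qquad K=2L,\qquad J=5L,\qquad D=J!,\qquad \epsilon=\frac{1}{2(J+3)^J},\qquad T=\frac{16(J+3)}{\epsilon}.
\end{gather*}
We identify $z$ with the polynomial $z(\tau)=\sum_\alpha z_\alpha\tau^{u_\alpha}$, and define
\[
q(\tau):=1+D\sum_\ell\sum_{\alpha\le\beta}(1+\delta_{\alpha\beta})Q_{\ell\alpha\beta}\,\tau^{w_\ell-u_\alpha-u_\beta},
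\]
where $\delta_{\alpha\beta}$ is the Kronecker delta. The sums $u_\alpha+u_\beta$, $\alpha\le\beta$, are distinct and lie in $[0,2U]$. Therefore
\begin{equation}\label{eq:qz}
[\tau^{w_\ell}]\big(qz^2\big)=2D\,Q_\ell(z).
\end{equation}
Let $a(\tau)$ be the polynomial of degree less than $L$ with $aq\equiv1\pmod{\tau^L}$. It is even, $a(0)=1$, and its other coefficients are multiples of $D$. Hence the coefficients of $\log a$ up to degree $J$ are integers.

Next, we define the functions to be tested. Put $\bar h_k(\tau):=a(\tau)+\tau^K+k^2\tau^{K+4}$. Substitute $x=Dk^T\phi$ into $x\bar h_k(1/x)=Dk^T$ and apply the analytic implicit function theorem at $(k^{-2},\phi)=(0,1)$. For large real $k$, we obtain a root
\[
x=\chi(k)=Dk^T\phi(k^{-2}),
\]
where $\phi$ is a convergent power series with $\phi(0)=1$ and computable rational coefficients. For large $x$, define
\[
\psi_1(x):=\chi^{-1}(x),\quad\kappa_1:=1/T,\qquad\qquad\psi_j(x):=x^j/j,\quad\kappa_j:=j\quad(2\le j\le J).
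\]
Then $\psi_j\asymp x^{\kappa_j}$ and $\psi_j'\asymp x^{\kappa_j-1}$.

Each function is tested with its own accuracy $x^{-e_j}$. Let
\[
\mcl Z:=\big\{i\;\big|\;K<i<2K,\ i-K\notin\{u_1,\dots,u_d\}\big\}\cup\{2K+w_1,\dots,2K+w_R\}.
\]
Set $e_1:=K+5-1/T$. For $2\le j\le J$, set
\[
e_j:=\begin{cases}3&\text{if $j$ is even and }2K\le j+2<J,\\
2&\text{otherwise, if }j+1\in\mcl Z,\\
1&\text{in all remaining cases.}\end{cases}
\]
Note that $\kappa_j+e_j\le J+3$ for all $j$. The index $j_*:=K+u_2-1$ has $e_{j_*}=1$. Put $\epsilon_{j_*}:=0$ and $\epsilon_j:=\epsilon$ for $j\ne j_*$, and define
\begin{equation}\label{eq:Gamma}
\Gamma(x):=\sum_{j=1}^Jx^{2e_j-\epsilon_j}\dist{\psi_j(x)}^2.
\end{equation}
The next theorem relates small values of $\Gamma$ to solutions.

\begin{thm}\label{thm:encode}
The function $\Gamma$ has the following two properties.
\begin{enumerate}
\item[(a)] Let $x$ be large with $\Gamma(x)\le x^\epsilon$, and let $k$ be the integer nearest to $\psi_1(x)$. Then there is a $k$-solution with $z_2^2\lesssim1+\Gamma(x)$.
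\item[(b)] Let $k$ be large and let $z$ be a $k$-solution with $\max_\alpha|z_\alpha|\le k^2$. Then there is $x_*\asymp k^T$ such that every $x>0$ with $|x^{J+3}-x_*^{J+3}|\le1$ satisfies
\[
|\psi_1(x)-k|<1/4,\qquad\Gamma(x)\lesssim z_2^2+x^{-\epsilon/2}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Throughout, $m:=Dk^T$. On $[m/2,2m]$, the derivative of $x\mapsto x\bar h_k(1/x)$ is $1+o(1)$. Hence, on this interval,
\begin{equation}\label{eq:test1}
x^{e_1}|\psi_1(x)-k|\asymp x^{K+4}\,|x\bar h_k(1/x)-m|.
\end{equation}

\emph{Proof of (a).} The proof has three steps. We expand $\log(x/m)$ with integer coefficients, show that certain coefficients of $m/x$ and of its square vanish, and read off the solution. The hypothesis gives $\dist{\psi_j(x)}\le x^{\epsilon-e_j}$ for all $j$.

Put $H_n:=x^{\epsilon(J+3)^{n-2}}$. We claim that, for $2\le n\le J+1$,
\[
\log(x/m)=\sum_{i=2}^{n-1}c_ix^{-i}+\tilde c_nx^{-n},\qquad c_i\in\Z,\qquad |c_i|,\,|\tilde c_n|\lesssim H_n.
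\]
For $n=2$, this holds because~\eqref{eq:test1} gives $m=x+O(1/x)$. Suppose that it holds for some $n\le J$. Apply Lem.~\ref{lem:lagrange} with $j=n$ and coefficients $c_2,\dots,c_{n-1},\tilde c_n$. We obtain
\[
\dist{\tilde c_n}\le\dist{\psi_n(x)}+O(H_n^{n+1}/x)\lesssim H_{n+1}/x.
\]
Taking $c_n$ to be the integer nearest to $\tilde c_n$, and $\tilde c_{n+1}:=x(\tilde c_n-c_n)$, proves the claim for $n+1$.

Now let $h(\tau):=\exp(-\sum_{i=2}^Jc_i\tau^i-\tilde c_{J+1}\tau^{J+1})$, so that $m=xh(1/x)$. The coefficients of $h$ and $h^2$ up to degree $J$ lie in $D^{-1}\Z$. Since $H_{J+1}^{J+3}=x^{1/2}$, Lem.~\ref{lem:lagrange} gives, for $2\le j\le J$,
\begin{equation}\label{eq:frac}
\dist{\psi_j(x)}=\Big|\frac{[\tau^{j+1}]h}{m}+\frac{[\tau^{j+2}]h^2}{2m^2}\Big|+O(x^{-5/2}),
\end{equation}
where both numerators are $O(x^{1/2})$. If $e_j\ge2$, then~\eqref{eq:frac} shows that $[\tau^{j+1}]h=O(x^{-1/2})$. This number lies in $D^{-1}\Z$, so it is zero. If $e_j=3$, the same argument then gives $[\tau^{j+2}]h^2=0$. Thus
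\begin{equation}\label{eq:vanish}
[\tau^i]h=0\quad(i\in\mcl Z),\qquad[\tau^i]h^2=0\quad(i\text{ even},\ 2K\le i<J).
\end{equation}
Moreover,~\eqref{eq:test1} gives $|h(1/x)-\bar h_k(1/x)|\lesssim x^{\epsilon-K-5}$. If $h$ and $\bar h_k$ first differed in some degree $i\le K+4$, the left side would be at least $x^{-i}(D^{-1}-O(x^{-1/2}))$. This is impossible, so $h\equiv\bar h_k\pmod{\tau^{K+5}}$.

It follows that
\[
h\equiv a+\tau^Kz+\tau^{2K}b\pmod{\tau^J},
\]
where $\deg b<L$ and $z=\sum_\alpha z_\alpha\tau^{u_\alpha}$ has rational coefficients, with $z_0=1$ and $z_1=k^2$. We have $\log h\equiv\log a+\tau^Kz/a\pmod{\tau^{2K}}$, and both logarithms have integer coefficients in this range. Hence $z$ has integer coefficients. Next,
\[
h^2\equiv a^2+2\tau^Kaz+\tau^{2K}(z^2+2ab)\pmod{\tau^J},\qquad\deg(a^2+2\tau^Kaz)<2K.
\]
Since $a$ and $z$ are even, the second part of~\eqref{eq:vanish} shows that the even part of $b$ is congruent to $-qz^2/2$ modulo $\tau^L$. The first part gives $[\tau^{w_\ell}]b=0$, so $Q_\ell(z)=0$ by~\eqref{eq:qz}. Finally, $[\tau^{j_*+1}]h=z_2$, and~\eqref{eq:frac} gives $|z_2|\lesssim1+x\dist{\psi_{j_*}(x)}$. This proves (a).

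\emph{Proof of (b).} Consider the even power series $\tilde h:=a\,(1+2\tau^Kz/a)^{1/2}$. Modulo $\tau^{3K}$,
\[
\tilde h\equiv a+\tau^Kz-\tau^{2K}\frac{z^2}{2a},\qquad\log\tilde h\equiv\log a+\tau^K\frac za-\tau^{2K}\frac{z^2}{a^2}.
\]
Since $J<3K$, the numbers $c_i:=-[\tau^i]\log\tilde h$, $2\le i\le J$, are integers of size $O(k^4)$. Put $h:=\exp(-\sum_{i=2}^Jc_i\tau^i)$. Then $h$ is even and $h\equiv\tilde h\pmod{\tau^{J+1}}$. In particular, $h\equiv\bar h_k\pmod{\tau^{K+5}}$ and $[\tau^{j_*+1}]h=z_2$. Also,~\eqref{eq:vanish} holds. Its first part follows from~\eqref{eq:qz}, and its second part holds because $\tilde h^2=a^2+2\tau^Kaz$ has degree less than $2K$.

By the intermediate value theorem, there is $x_*\in[m/2,2m]$ with $x_*h(1/x_*)=m$. We apply Lem.~\ref{lem:lagrange} with $H\asymp k^4$, so that $H^{J+3}\lesssim x_*^{\epsilon/4}$. For $j\ge2$, the terms of~\eqref{eq:lagrange} with $l<e_j$ vanish, by~\eqref{eq:vanish} and the evenness of $h$. For $j=1$, we use~\eqref{eq:test1} and $h\equiv\bar h_k\pmod{\tau^{K+5}}$. We obtain
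\[
|\psi_1(x_*)-k|\lesssim x_*^{\epsilon/4-e_1},\qquad\dist{\psi_j(x_*)}\lesssim x_*^{\epsilon/4-e_j},\qquad\dist{\psi_{j_*}(x_*)}\lesssim|z_2|x_*^{-1}+x_*^{\epsilon/4-2}.
\]
Replacing $x_*$ by $x$ changes $\psi_j$ by $O(x^{\kappa_j-J-3})$, which preserves all three estimates. Substitution in~\eqref{eq:Gamma} proves (b).
\end{proof}

\section{A Network Whose Resonances Encode the Solutions}\label{sec:pde}

We now construct a network whose carrier is damped, at frequency $x^N$, at a rate governed by $\Gamma(x)$. We first choose the elements. We then reduce the resolvent to a single carrier mode and estimate the damping of that mode.

\subsection{Choice of the Elements}

Put $\kappa_0:=J+3$ and $\beta_j:=2\kappa_0+2\kappa_j-2e_j+\epsilon_j$ for $1\le j\le J$. These numbers are rational, and $\kappa_j\le\beta_j\le4\kappa_0$. Choose a multiple $N$ of $4(J+3)!$ such that each fraction $\beta_j/N$, in lowest terms, has denominator divisible by $4$. In particular, $N\ge26\kappa_0$. Define
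\[
\lambda_0(k):=k^{N/\kappa_0},\qquad\lambda_1(k):=\text{the polynomial part of }\chi(k)^N,\qquad\lambda_j(k):=(jk)^{N/j}\quad(2\le j\le J).
\]
These are even polynomials with rational coefficients, positive leading coefficients, and degrees $2n_j=N/\kappa_j$ divisible by $4$. For the resonators, we take $\gamma_j:=n_j/2-1$.

For the dampers, write $\beta_j/N=\mathsf a/\mathsf b$ in lowest terms and set
\[
2\tilde n_j:=\mathsf a\mathsf b,\qquad4\tilde\gamma_j+3:=\mathsf a(\mathsf b-\mathsf a).
\]
Since $\mathsf a$ is odd, $\mathsf a<\mathsf b$ and $4\mid\mathsf b$, we have $\tilde\gamma_j\in\N_0$ and $2\tilde\gamma_j+2\le\tilde n_j$.

We call the result \emph{the network of} $Q_1,\dots,Q_R$. It is computable from the forms. Its orders depend only on $d$ and $R$, and the coefficients of the forms enter only through $\lambda_1$.

\subsection{Reduction to a Single Mode}

For large $|\nu|$, we use the notation
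\[
s:=1+\iu\nu,\qquad x:=|\nu|^{1/N},\qquad X:=x^{\kappa_0},\qquad\delta:=X|\nu|^{-1/2}.
\]
Thus $\iu\nu I-A=sI-A_0$ and $X^{11}\delta\le1/x$. For $0\le j\le J$, let $\mu_j\asymp x^{\kappa_j}$ be the largest real root of $\lambda_j(\mu)=|\nu|$, and let $m_j$ be an integer nearest to it. Let $g_j$ be the value of $g(m_j)$ for the element with state $v_j$, and put $\zeta_j:=s+P_j(m_j^2)$. Define
\[
W_j:=\frac1{Z_j(s)+\tilde Z_j(s)},\qquad W:=\sum_{j=1}^JW_j,\qquad\Delta(\nu):=\zeta_0+g_0^2W.
\]
Since $\re W_j>0$, we have $\re\Delta\ge1$.

\begin{lem}\label{lem:mode}
As $|\nu|\to\infty$,
\[
\|(\iu\nu I-A)^{-1}\|=\frac1{|\Delta(\nu)|}+O(1/x),\qquad|\hat G(\iu\nu)|=\frac2{|\Delta(\nu)|}+O(1/x).
\]
Moreover, $|g_0^2W|\lesssim X^6$, and $|\Delta(\nu)|\gtrsim|\nu|$ for $\nu<0$.
\end{lem}
\begin{proof}
We first estimate the individual elements, and then solve the interconnection equations.

For a damper, $|s+k^{2\tilde n_j}|\ge\max(|\nu|,k^{2\tilde n_j})$. Also, $\re(s+k^{2\tilde n_j})^{-1}$ is positive, and it is $\gtrsim k^{-2\tilde n_j}$ when $k^{2\tilde n_j}\ge|\nu|$. Splitting the series at this point gives
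\begin{equation}\label{eq:damper}
|\tilde Z_j|\asymp\re\tilde Z_j\asymp|\nu|^{(4\tilde\gamma_j+3)/(2\tilde n_j)-1}=x^{-\beta_j},\qquad\sum_k\frac{g(k)^2}{|s+k^{2\tilde n_j}|^2}\lesssim\frac1{|\nu|}.
\end{equation}
Hence $|W_j|\le1/\re\tilde Z_j\lesssim X^4$. Since $g_0\asymp X$, this proves the last two claims of the lemma.

For the other elements, write $Z_j=g_j^2/\zeta_j+Z_j^\circ$. The polynomial $\lambda_j$ is bounded below, and its divided differences are dominated by those of its leading term. Thus, for $k\ne m_j$,
\[
|s+P_j(k^2)|\gtrsim|\lambda_j(k)-\lambda_j(\mu_j)|\gtrsim|k-\mu_j|(k+\mu_j)^{2n_j-1}\gtrsim|\nu|/X.
\]
We have $g(k)^2\asymp k^{2n_j-2}$ for a resonator and $g(k)^2\asymp k^2$ for the carrier. Also, $\sum_{k\ne m_j}|k-\mu_j|^{-1}(k+\mu_j)^{-1}\lesssim\mu_j^{-1}\log\mu_j$. Therefore
\begin{equation}\label{eq:offres}
|Z_j^\circ|\lesssim x^{-\kappa_j}\log x\quad(j\ge1),\qquad|Z_0^\circ|\lesssim\frac{X^4}{|\nu|}\le\delta,\qquad\sum_{k\ne m_j}\frac{g(k)^2}{|s+P_j(k^2)|^2}\lesssim\delta^2\quad(j\ge0).
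\end{equation}
For $j\ge1$, we also have $g_j^2\asymp|\nu|x^{-2\kappa_j}$, and so
\begin{equation}\label{eq:res}
1/g_j\lesssim\delta,\qquad|W_jg_j^2/\zeta_j|=|1-W_j(Z_j^\circ+\tilde Z_j)|\lesssim X^4.
\end{equation}

Now let $(sI-A_0)\mbf v=\mbf f$ with $\|\mbf f\|\le1$. Then $\|\mbf v\|\le1$ by dissipativity. Put $\alpha_j:=v_j[m_j]$ and $\phi_j:=f_j[m_j]$. By~\eqref{eq:solve}, \eqref{eq:damper}, \eqref{eq:offres} and the Cauchy--Schwarz inequality,
\begin{gather}
\zeta_j\alpha_j=\phi_j+g_jF_j,\qquad E_j=g_j\alpha_j+Z_j^\circ F_j+O(\delta),\qquad\tilde E_j=\tilde Z_jF_j+O(\delta),\label{eq:ports}\\
\|v_j-\alpha_j\varphi_{m_j}\|\lesssim\delta(1+|F_j|),\qquad\|\tilde v_j\|\lesssim\delta(1+|F_j|).\label{eq:rest}
\end{gather}
For $j\ge1$,~\eqref{eq:connect} and~\eqref{eq:ports} give $E_0=F_j/W_j+g_j\phi_j/\zeta_j+O(\delta)$. By~\eqref{eq:res},
\[
F_j=W_jE_0+O(X^4\delta),\qquad F_0=-WE_0+O(X^4\delta).
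\]
Substituting the second relation into~\eqref{eq:ports} with $j=0$ gives $(1+O(X^4\delta))E_0=g_0\alpha_0+O(\delta)$. Since $|\alpha_0|\le1$, it follows that
\[
E_0=g_0\alpha_0+O(X^5\delta),\qquad|E_0|\lesssim X,\qquad|F_j|\lesssim X^5\quad(0\le j\le J).
\]
The equation $\zeta_0\alpha_0=\phi_0+g_0F_0$ now becomes $\Delta\alpha_0=\phi_0+O(X^{10}\delta)$.

For $j\ge1$, we have $g_j\alpha_j=E_0-\tilde E_j-Z_j^\circ F_j+O(\delta)=O(X^5)$, so $\alpha_j=O(X^5\delta)$. Together with~\eqref{eq:rest} and $|\Delta|\ge1$, this shows that $\mbf v$ differs by $O(X^{10}\delta)$ from the carrier mode $\Delta^{-1}\phi_0\varphi_{m_0}$. It also shows that
\[
C\mbf v=g_0\phi_0/\Delta+O(X^{11}\delta).
\]
The first statement gives the norm of the resolvent. By linearity the second applies to $\mbf f=B$, for which $g_0\phi_0=\frac2\pi m_0\int_0^\pi\theta\sin m_0\theta\,d\theta=\pm2$.
\end{proof}

\subsection{Damping of the Carrier}

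It remains to compare $\Delta$ with the arithmetic function $\Gamma$.

\begin{lem}\label{lem:damping}
For large positive $\nu$, we have $\re\Delta(\nu)\gtrsim\min(\Gamma(x),x^\epsilon)$. If $\Gamma(x)\le x^\epsilon$, then $\re\Delta(\nu)-1\lesssim\Gamma(x)+1/x$.
\end{lem}
\begin{proof}
We have $\re W_j=|W_j|^2(\re\tilde Z_j+\re Z_j)$, and $\re Z_j=2g_j^2/|\zeta_j|^2+O(\delta^2)$ by~\eqref{eq:offres}. Hence~\eqref{eq:res} gives $0\le g_0^2|W_j|^2\re Z_j\lesssim X^{10}\delta^2\le1/x$. By~\eqref{eq:damper} and the choice of $\beta_j$,
\begin{equation}\label{eq:weight}
g_0^2|W_j|^2\re\tilde Z_j\asymp x^{2e_j-\epsilon_j}\big(x^{-\kappa_j}|W_j|\big)^2.
\end{equation}

Put $d_j:=\dist{\psi_j(x)}+x^{\kappa_j-N}$. For $j\ge2$, we have $\mu_j=\psi_j(x)$. Since $\lambda_1=\chi^N+O(1)$, we also have $\mu_1=\psi_1(x)+O(x^{\kappa_1-N})$. By the mean value theorem,
\[
|\zeta_j|\asymp1+\nu x^{-\kappa_j}\dist{\mu_j}\asymp\nu x^{-\kappa_j}d_j.
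\]
Thus $g_j^2/|\zeta_j|\asymp x^{-\kappa_j}/d_j$, while
\[
1/|W_j|=g_j^2/|\zeta_j|+O(x^{-\kappa_j}\log x).
\]
It follows that $x^{-\kappa_j}|W_j|\gtrsim\min(d_j,1/\log x)$. Since $2e_j-\epsilon_j>\epsilon$, summing~\eqref{eq:weight} gives the lower bound. If $\Gamma(x)\le x^\epsilon$, then $d_j\lesssim x^{\epsilon-1}$, and hence $x^{-\kappa_j}|W_j|\asymp d_j$. Summing~\eqref{eq:weight} then gives the upper bound.
\end{proof}

Combining the two lemmas with Thm.~\ref{thm:encode}, we can describe the frequency response in terms of the solutions.

\begin{thm}\label{thm:peaks}
For the network of $Q_1,\dots,Q_R$, we have $\hat G\in H_\infty$ and $\hat G(\iu\nu)\to0$ as $\nu\to-\infty$. Moreover:
\begin{enumerate}
\item[(a)] Suppose that, for every $M$, only finitely many $k$ admit a $k$-solution with $|z_2|\le M$. Then $\hat G(\iu\nu)\to0$ and $\|(\iu\nu I-A)^{-1}\|\to0$ as $|\nu|\to\infty$.
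\item[(b)] Let $k$ be large and let $z$ be a $k$-solution with $\max_\alpha|z_\alpha|\le k^2$. Then there is $\nu_k$ with $\chi(k-\frac12)^N<\nu_k<\chi(k+\frac12)^N$ such that $\Delta(\nu_k)$ is real and
\[
0\le\Delta(\nu_k)-1\lesssim z_2^2+1/k,\qquad|\hat G(\iu\nu_k)|\gtrsim1/(1+z_2^2).
\]
\item[(c)] For large $k\in\N$ and $\nu=\chi(k+\frac12)^N$, we have $|\hat G(\iu\nu)|\lesssim k^{-5}$.
\end{enumerate}
\end{thm}
\begin{proof}
The opening statements follow from Lem.~\ref{lem:mode} and Lem.~\ref{lem:network}(c).

For (a), suppose that $\Gamma$ were bounded along a sequence $x\to\infty$. Then Thm.~\ref{thm:encode}(a) would give $k$-solutions with bounded $z_2$ for infinitely many $k$. Hence $\Gamma(x)\to\infty$, and the claim follows from Lemmas~\ref{lem:mode} and~\ref{lem:damping}.

For (b), take $x_*$ from Thm.~\ref{thm:encode}(b), put $X_*:=x_*^{\kappa_0}$, and let $m$ be an integer nearest to $X_*$. Consider the interval $|\nu-\lambda_0(m)|\le X_*^7$. Since $\lambda_0$ has degree at least $26$, we have $X=m+o(1)$ on this interval. Thus $m_0=m$ and $|X-X_*|\le1$ there. The function $\im\Delta(\nu)=\nu-\lambda_0(m)+O(X^6)$ is continuous on the interval and changes sign. Let $\nu_k$ be a zero. At this point, Thm.~\ref{thm:encode}(b) gives $|\psi_1(x)-k|<1/4$ and
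\[
\Gamma(x)\lesssim z_2^2+x^{-\epsilon/2}\lesssim k^4=o(x^\epsilon).
\]
The estimates now follow from Lemmas~\ref{lem:damping} and~\ref{lem:mode}, because $x\asymp k^T$ and $T\epsilon=16(J+3)$.

For (c), we have $\dist{\psi_1(x)}=1/2$, so $\Gamma(x)\ge x^\epsilon$. Hence $|\hat G(\iu\nu)|\lesssim x^{-\epsilon}\lesssim k^{-5}$.
\end{proof}

\section{Uncomputable Error Bounds for Rational Approximation}\label{sec:bounds}

We now choose the forms so that the resonances become lower and lower, but are uncomputably numerous. We need the following two results from logic. The first is the Davis--Putnam--Robinson--Matiyasevich theorem. The second was a long-standing conjecture of Matiyasevich. It is proved in the preprint~\cite{SF}; see also~\cite{CO}.

\begin{thm}[\cite{Mat} and \cite{SF}]\label{thm:DPRM}
Let $\mcl S\subseteq\N_0^n$ be recursively enumerable.
\begin{enumerate}
\item[(a)] There is an integer polynomial $\Pi$ such that, for $\mbf p\in\N_0^n$, the equation $\Pi(\mbf p,\mbf w)=0$ has a solution $\mbf w$ in nonnegative integers if and only if $\mbf p\in\mcl S$.
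\item[(b)] The polynomial can be chosen so that the solution is unique for each $\mbf p\in\mcl S$.
\end{enumerate}
\end{thm}

We use (b) only in this section, and only to ensure that the solutions are finite in number. The idea that such representations lead to estimates which cannot be made effective is due to Matiyasevich~\cite{Mat74}.

We also use the standard reduction to quadratic forms. A nonnegative unknown is written as a sum of four squares of integers. Each monomial of degree at least two is replaced by a new unknown, defined as the product of two earlier ones. The resulting equations have degree at most two and are homogenized with $z_0=1$. Every solution of the original system gives rise to a finite, nonzero number of solutions of the new one.

\begin{thm}\label{thm:slow}
There is a network, and hence a PIE which satisfies~\eqref{eq:LPI} with $\mcl P=I$, $\omega=1$, $\sigma=0$, whose transfer function $\hat G\in H_\infty$ has both of the following properties.
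\begin{enumerate}
\item[(a)] $\rho_r(\hat G)\to0$ as $r\to\infty$.
\item[(b)] $\rho_r(\hat G)/\eta_r\to\infty$ for every computable sequence of positive rationals $\eta_r$ which decreases to zero.
\end{enumerate}
\end{thm}
\begin{proof}
The proof has three parts. We choose the forms, bound $\rho_r$ from below by counting resonances, and compare the bound with $\eta_r$.

Let $\Phi_0,\Phi_1,\dots$ be a standard enumeration of the partial computable functions, and define $\Psi(2^i(2l+1)):=\Phi_i(l)$. The graph of $\Psi$ is recursively enumerable. Apply Thm.~\ref{thm:DPRM}(b) and the reduction above to the relation $\Psi(p)=n$, treating $p\ge0$ and $n\ge0$ as unknowns too. Let $S$ denote one plus the sum of the squares of all unknowns introduced so far. Add unknowns $l$ and $k'$, together with equations stating that $l$ and $n-l$ are sums of four squares and that
\[
k'=S+l,\qquad z_1=k'^2.
\]
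Number the unknowns so that $z_2=p$, homogenize, and take the network of the resulting forms.

For each $p$, this system has finitely many solutions. Hence (a) follows from Thm.~\ref{thm:peaks}(a) and Lem.~\ref{lem:network}(c).

Now suppose that $\Psi(p)=n$ and that $n$ is large. Fix a solution of the first group of equations, and let $l$ run through $0,\dots,n$. We obtain $k$-solutions for the $n+1$ consecutive integers $k=S,\dots,S+n$. Each has $z_2=p$, $k>\max(n,p)$ and $\max_\alpha|z_\alpha|\le k^2$. By Thm.~\ref{thm:peaks}(b), there are $n+1$ frequencies at which
\[
|\hat G|\ge\varrho:=\frac{c}{1+p^2},
\]
where $c>0$ does not depend on $p$ or $n$. By Thm.~\ref{thm:peaks}(c), between each two consecutive ones there is a frequency at which $|\hat G|\le\varrho/4$.

Let $\hat H$ be rational of degree at most $r$, with $\|\hat G-\hat H\|_{H_\infty}<\varrho/4$. Then $|\hat H(\iu\nu)|^2-\varrho^2/4$ changes sign at least $2n$ times. Its numerator is a real polynomial in $\nu$ of degree at most $2r$, so $r\ge n$. Therefore
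\begin{equation}\label{eq:lower}
\rho_r(\hat G)\ge\frac{c}{4(1+p^2)}\qquad\text{for all }r<\Psi(p),
\end{equation}
whenever $\Psi(p)$ is defined and large.

Finally, given $\eta_r$, choose a strictly increasing computable function $\Phi_i$ with $\eta_{\Phi_i(l)}\le l^{-3}$ for all $l\ge1$. For large $r$, choose $l$ with $\Phi_i(l)\le r<\Phi_i(l+1)$, and apply~\eqref{eq:lower} with $p=2^i(2l+3)$. This gives $\rho_r\ge c'l^{-2}$, where $c'>0$ does not depend on $r$. On the other hand, $\eta_r\le l^{-3}$. Since $l\to\infty$ as $r\to\infty$, (b) follows.
\end{proof}

For this one system, the Krylov models of~\cite{TP} are stable and converge geometrically on every bounded band, and some sequence of rational models converges on the whole axis. Nevertheless, the error of \emph{every} method eventually exceeds $1/\log r$, $1/\log\log r$, and any other computable rate. The obstruction lies in the transfer function itself, so a better choice of shifts, of projection, or of $\mcl P$ cannot remove it.

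\section{Application to Stability Analysis}\label{sec:stab}

The same networks limit what can be certified about stability. This section does not use Thm.~\ref{thm:DPRM}(b). Let $\mcl H\subset\N$ be the halting set. It is recursively enumerable, and its complement is not.

\begin{thm}\label{thm:undec}
There is a computable family of networks, indexed by $p\in\N$, with the following properties. The number and the orders of the equations are fixed, and only the resonator $v_1$ depends on $p$. Let $A_{0,p}$ be the operator $A_0$ of the $p$-th network, and let $\hat G_p\in H_\infty$ be the transfer function of the corresponding system~\eqref{eq:system}.
\begin{enumerate}
\item[(a)] If $p\notin\mcl H$, then $A_{0,p}$ generates an exponentially stable semigroup, and $\rho_r(\hat G_p)\to0$.
\item[(b)] If $p\in\mcl H$, then the semigroup of $A_{0,p}$ has growth bound zero, and $\rho_r(\hat G_p)\ge1$ for every $r$.
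\end{enumerate}
\end{thm}
\begin{proof}
By Thm.~\ref{thm:DPRM}(a), there is a fixed system of equations of degree at most two in $z_3,\dots,z_d$ which has an integer solution with $z_3=p$ if and only if $p\in\mcl H$. Add the equations $z_3=p$ and $z_2=0$, homogenize, and take the network of these forms. The unknown $z_1$ does not occur, and $p$ enters only as a coefficient.

We use the Gearhart--Pr\"uss theorem~\cite{Pruss}: a contraction semigroup on a Hilbert space is exponentially stable if and only if the resolvent of its generator exists and is bounded on $\iu\R$.

Let $p\notin\mcl H$. There are no $k$-solutions, so Thm.~\ref{thm:peaks}(a) applies, and $\rho_r\to0$ by Lem.~\ref{lem:network}(c). For large $|\nu|$, we have $\|((1+\iu\nu)I-A_0)^{-1}\|\le1/2$. A Neumann series then gives $\|(\iu\nu I-A_0)^{-1}\|\le1$. On bounded intervals, the resolvent is bounded by Lem.~\ref{lem:network}(a). This proves (a).

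Let $p\in\mcl H$. One fixed solution gives, for all large $k$, a $k$-solution with $z_2=0$ and $\max_\alpha|z_\alpha|\le k^2$. By Thm.~\ref{thm:peaks}(b), $\Delta(\nu_k)\to1$. Lem.~\ref{lem:mode} then gives
\[
|\hat G_p(\iu\nu_k)|\to2,\qquad\|((1+\iu\nu_k)I-A_0)^{-1}\|\to1.
\]
Since $\hat G_p(\iu\nu)\to0$ as $\nu\to-\infty$, every proper rational $\hat H$ has error at least $\max(|\hat H(\infty)|,\,2-|\hat H(\infty)|)\ge1$. Next, choose unit vectors $\mbf v_k$ with $\|((1+\iu\nu_k)I-A_0)\mbf v_k\|\to1$. By dissipativity,
\[
\|((1+\iu\nu_k)I-A_0)\mbf v_k\|^2\ge1+\|(\iu\nu_kI-A_0)\mbf v_k\|^2.
\]
Hence $(\iu\nu_kI-A_0)\mbf v_k\to0$, and the contraction semigroup is not exponentially stable.
\end{proof}

Thus both exponential stability and approximability are undecidable. Even one-sided tests, which may run forever when they fail, are limited as follows.

\begin{cor}\label{cor:alg}
Consider the family of Thm.~\ref{thm:undec}.
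\begin{enumerate}
\item[(a)] An algorithm which accepts $p$ only when $A_{0,p}$ is exponentially stable fails to accept infinitely many such $p$.
\item[(b)] Suppose that an algorithm returns a stable rational $\hat H$ on input $p$ only when $\|\hat G_p-\hat H\|_{H_\infty}<1$. Then it returns nothing for infinitely many $p$ with $\rho_r(\hat G_p)\to0$.
\item[(c)] No algorithm computes $\|\hat G_p-\hat H\|_{H_\infty}$ to within $1/4$ from $p$ and a proper stable rational $\hat H$ with coefficients in $\Q(\iu)$.
\item[(d)] Among the operators $A_{0,p}+n^{-1}I$, $n\in\N$, no algorithm accepts all those with negative growth bound and none with positive growth bound.
\end{enumerate}
\end{cor}
\begin{proof}
In (a) and (b), the successful inputs form a recursively enumerable subset of $\N\setminus\mcl H$. If this subset omitted only finitely many elements, $\N\setminus\mcl H$ would be recursively enumerable. In (c), we would have $p\notin\mcl H$ if and only if the computed value is less than $3/4$ for some $\hat H$. In (d), we would have $p\notin\mcl H$ if and only if the algorithm accepts $(p,n)$ for some $n$. Either statement would make $\N\setminus\mcl H$ recursively enumerable.
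\end{proof}

Part (a) applies to every sound stability test whose certificates are finite objects which a program can check. This includes sum-of-squares hierarchies for PI inequalities, whatever enumerable parametrization of $\mcl P$ is used. No such hierarchy is both necessary and sufficient on a class of PIEs which contains our family. Part (d) shows that the difficulty is not confined to marginally stable systems.

\section{Illustrative Examples}\label{sec:examples}

The orders in our construction are far too high for simulation. Instead, we examine two variants which show what the construction depends on.

\subsection{PDEs with Rational Data}

The length $\pi$ can be removed if polynomial coefficients are allowed. For $\xi\in[-1,1]$, put $\theta(\xi)=\pi/2+2\arctan\xi$ and $\varpi(\xi)=(1+\xi^2)/2$. The unitary map $v\mapsto\varpi^{-1/2}\,v\circ\theta$ transforms $\partial_\theta$ into $\varpi\partial_\xi+\xi/2$, and $\varpi(\pm1)=1$. It therefore transforms a network into a system on $[-1,1]$ with coefficients in $\Q(\iu)[\xi]$, whose boundary conditions and output have coefficients in $\Q(\iu)$.

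Take the input profile $1+\xi$. In the original variable, this is a smooth function which equals $0$ at $\theta=0$ and $2$ at $\theta=\pi$. The last line of the proof of Lem.~\ref{lem:mode} becomes $g_0\phi_0=\pm4/\pi+O(X^{-2})$, and nothing else changes. Hence Thms.~\ref{thm:slow} and~\ref{thm:undec} hold for these systems, with $2/\pi$ in place of $1$ in Thm.~\ref{thm:undec}(b). The transformed PI operators have bounded, rather than polynomial, kernels.

\subsection{Bounded Output Operators}

The boundary output cannot be replaced by an arbitrary bounded one in Thm.~\ref{thm:slow}. Indeed, let $C$ be a bounded functional on $L_2$. Since $\|(\iu\nu I-A)^{-1}\|\le1$, every $\mbf b$ in the domain of $A$ gives
\[
|C(\iu\nu I-A)^{-1}B|\le\|C\|\Big(\|B-\mbf b\|+\frac{\|\mbf b\|+\|A\mbf b\|}{|\nu|}\Big).
\]
Taking for $\mbf b$ a smooth cutoff of $B$ yields an explicit algebraic rate of decay in $\nu$. This excludes the slowly decaying resonances used above. The stability statements of Thm.~\ref{thm:undec} involve no output and are unaffected.

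\section{Conclusion}

We have shown that the hypotheses which give geometric error bounds for a PIE on bounded frequency bands do not give a computable bound on the whole axis. We encoded Diophantine equations in the powers of one frequency, and realized the encoding by dispersive and diffusive equations coupled at the boundary. With single-fold representations, this gave one stable PDE whose transfer function is approximable, but at no computable rate. With the classical solution of Hilbert's tenth problem, it gave the undecidability of exponential stability and of approximability.

The construction depends on coupling equations of different and very high orders. It does not cover systems whose components all have the same order, as in~\cite[Sec.~VI]{TP}, nor purely parabolic or second-order systems. It shows that any general $H_\infty$ error bound, and any complete stability test, must impose a restriction which excludes the networks considered here.

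\end{document}
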